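# A SHORT PROOF OF STRONG CONSISTENCY FOR THE M-SPACING ESTIMATOR OF KULLBACK-LEIBLER DIVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

He and Song (2021) proved strong consistency of an $m$-spacing estimator of the Kullback-Leibler (KL) divergence, built from $n$ observations with density $f$ and $s$ observations with density $g$. We give a short proof that uses no limit theorem for spacings. Up to negligible terms, the estimator is the integral of a bounded function that converges pointwise. The argument needs only that $f/g$ is bounded, $m=o(n)$, $m/\log n\to\infty$ and $s/\log s=\omega(n/m)$, which is less than the original theorem assumes. We also give self-contained proofs of their central limit theorems (CLTs). These require in addition $m=o(n^{1/2})$, a larger $s$, and either that $f=g$ or that $f$ is supported on an interval where $\log(f/g)$ has bounded variation.

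## 1 INTRODUCTION

This paper concerns estimating the KL divergence between two unknown densities on the real line from independent and identically distributed (i.i.d.) samples. In stochastic simulation, $f$ describes the output of a real system and $g$ that of its simulator. One wants to know how many simulation runs, $s$, should accompany $n$ real observations.

He and Song (2021) address this question by adapting the spacing entropy estimator of Vasicek (1976). Their main result, Theorem 10, assumes that $f$ and $g$ are bounded away from zero and infinity on the support of $f$, that $m=o(n)$, and that $m/\log n\to\infty$. It gives weak consistency if $s=\omega((n/m)^2)$ and strong consistency if $(n/m)^2\log(\log s)/s\to0$. The proof rests on three results about spacings: a strong law of Ekström (1999), the entropy consistency theorem of van Es (1992), and a uniform law for $m$-spacings. The Dvoretzky-Kiefer-Wolfowitz inequality and a law of the iterated logarithm then handle the second sample. Their CLTs also rely on Cressie (1976).

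A closely related line of work uses disjoint cells in place of overlapping spacings. Wang et al. (2005) estimate the likelihood ratio on a data-dependent partition and prove strong consistency of the resulting divergence estimator. Silva and Narayanan (2010) treat general partition schemes, and Bu et al. (2015) study error probabilities when $g$ is known and $f/g$ is bounded above and below. From this work we borrow the view that the object being estimated is the ratio $f/g$.

Our proof writes the estimator as an integral against $g$. This replaces $\log t$ by $t\log t$, which is bounded near zero, so the bounded convergence theorem applies. One binomial estimate, proved below, controls both samples, and none of the five results used by He and Song for consistency is needed. The proof also yields almost sure convergence under a condition on $s$ weaker than their condition for convergence in probability.

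Section 2 defines the estimators and proves the binomial estimate. Section 3 treats a known simulation distribution and Section 4 an unknown one. The entire proof of the main theorem consists of Lemma 2, Theorem 3 and Theorem 7. The other results concern the CLTs and are not used in it.

## 2 BACKGROUND

Let $X_1,X_2,\ldots$ be i.i.d. with density $f$, distribution function $F$ and law $P$. Let $Y_1,Y_2,\ldots$ be i.i.d. with density $g$, distribution function $G$ and law $Q$. Write $P_n$ and $Q_s$ for the empirical measures of the first $n$ and $s$ terms, respectively. The integers $1\le m<n/2$ and $s\ge2$ depend on $n$, and $a=\omega(b)$ means $a/b\to\infty$. With $\varphi(t)=t\log t$ and $\varphi(0)=0$, the KL divergence is
$$D(f\|g)=\int f\log(f/g)\,dx=\int\varphi(f/g)\,dQ$$
under the following assumption, which also makes it finite.

**Assumption 1** There is $C<\infty$ such that $f\le Cg$ almost everywhere.

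He and Song assume, among other bounds, that $f\le\gamma_f$ and $g\ge\rho_g>0$ on the support of $f$. This gives Assumption 1 with $C=\gamma_f/\rho_g$.

Let $X_{(1)}<\cdots<X_{(n)}$ be the order statistics, which are almost surely distinct. Put $X_{(j)}=X_{(1)}$ for $j<1$ and $X_{(j)}=X_{(n)}$ for $j>n$. For $1\le i\le n$, define the *window*
$$I_i=(X_{(i-m)},X_{(i+m)}].$$
It contains $k_i=\min(i+m,n)-\max(i-m,1)$ observations, and $m\le k_i\le2m$. The windows with $m<i\le n-m$ have $k_i=2m$, and we call them *full*.

For $1\le j<n$, the gap $(X_{(j)},X_{(j+1)}]$ lies in $I_i$ exactly when $j-m<i\le j+m$. Hence every point lies in at most $2m$ windows. If $2m\le j\le n-2m$, the points of this gap lie in exactly $2m$ windows, all full.

The estimators of He and Song for known and unknown $G$ are
$$D_{mn}=\frac1n\sum_{i=1}^n\log\frac{2m/n}{Q(I_i)}+b_{mn},\qquad D^s_{mn}=\frac1n\sum_{i=1}^n\log\frac{2m/n}{Q_s(I_i)}+b_{mn},\tag{1}$$
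with $D^s_{mn}=\infty$ if some $Q_s(I_i)=0$. The constant $b_{mn}$, which they denote by $\mathbb E[V_{mn}]$, is Vasicek's bias correction:
$$b_{mn}=\frac1n\sum_{i=1}^n\mathbb E\log\frac{P(I_i)}{2m/n}=\frac1n\sum_{i=1}^n\big(\psi(k_i)-\log(2m)\big)+\log n-\psi(n+1).\tag{2}$$
Here $\psi$ is the digamma function, and the second equality holds because $P(I_i)$ has the $\mathrm{Beta}(k_i,n+1-k_i)$ distribution. Since $\psi(k)=\log k+O(1/k)$ and all but $2m$ windows are full, $b_{mn}=O(1/m+m/n)$.

The next lemma is a relative deviation bound of the kind introduced by Vapnik and Chervonenkis (1974). The binomial inequality (3) in its proof is due to Okamoto (1959).

**Lemma 2** Let $\mu_N$ be the empirical measure of the first $N$ terms of an i.i.d. sequence with an atomless law $\mu$ on $\mathbb R$. Almost surely, for all large $N$ and all intervals $I$,
$$\big|\sqrt{\mu_N(I)}-\sqrt{\mu(I)}\big|\le3\sqrt{(\log N)/N}.$$

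*Proof.* Let $N\hat p$ be binomial with parameters $N$ and $p>0$. For $a>0$, put $t=\sqrt{a/p}$ and apply Markov's inequality to $t^{N\hat p}$. The probability that $\hat p\ge a$ (if $a>p$), or that $\hat p\le a$ (if $a<p$), is at most
$$t^{-Na}e^{Np(t-1)}\le e^{Na(1/t-1)+Np(t-1)}=e^{-N(\sqrt a-\sqrt p)^2}.$$
Therefore, for $c>0$,
$$\mathbb P\big(|\sqrt{\hat p}-\sqrt p|>c\big)\le2e^{-Nc^2}.\tag{3}$$

Cut the line into $N$ intervals of $\mu$-mass $1/N$. Apply (3) with $c=2\sqrt{(\log N)/N}$ to each of the at most $N^2$ unions of consecutive cells. The total failure probability is at most $2N^{-2}$, so by the Borel-Cantelli lemma there is almost surely no failure for large $N$. Any interval $I$ lies between two such unions, the inner one possibly empty, whose masses are within $2/N$ of $\mu(I)$. Its deviation is thus at most $c+\sqrt{2/N}$. □

## 3 THE ESTIMATOR WITH KNOWN G

We begin with consistency. The following contains Theorem 5 of He and Song.

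**Theorem 3** Under Assumption 1, if $m=o(n)$ and $m/\log n\to\infty$, then $D_{mn}\to D(f\|g)$ almost surely.

*Proof.* Fix a sample path without ties on which Lemma 2 holds for $P$ and $0<F(X_i)<1$ for all $i$. Since $P_n(I_i)=k_i/n\ge m/n$, the lemma and Assumption 1 give
$$\max_i\left|\frac{P(I_i)}{k_i/n}-1\right|\to0,\qquad\text{and hence}\qquad\min_iQ(I_i)\ge\frac{m}{2Cn}\ \text{ for large }n.\tag{4}$$
Put $r_i=2m/(nQ(I_i))$. Then $n^{-1}\log r_i=(2m)^{-1}Q(I_i)\varphi(r_i)$, so
$$D_{mn}-b_{mn}=\int\Phi_n\,dQ,\qquad\text{where }\ \Phi_n(x)=\frac1{2m}\sum_{i:\,x\in I_i}\varphi(r_i).\tag{5}$$
The sum has at most $2m$ terms and $r_i\le4C$ for large $n$, so $|\Phi_n|\le\max_{[0,4C]}|\varphi|$. Also $b_{mn}\to0$. By bounded convergence, it suffices to prove that $\Phi_n(x)\to\varphi(f(x)/g(x))$ whenever $F'(x)=f(x)$ and $G'(x)=g(x)>0$, as these conditions hold for $Q$-almost every $x$.

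If $F(x)\in\{0,1\}$, then $f(x)=0$ and no window contains $x$, so both sides vanish. Otherwise, the proportion of observations below $x$ tends to $F(x)\in(0,1)$, so $x$ eventually lies in exactly $2m$ windows, all full. For each $n$, choose any one of them and call it $J_n$. By (4), $P(J_n)\sim2m/n\to0$. It is therefore enough to show that
$$P(J_n)/Q(J_n)\to f(x)/g(x),\tag{6}$$
because, the choice being arbitrary, the $2m$ ratios $r_i$ in (5) then converge uniformly to $f(x)/g(x)$.

Passing to subsequences, we may assume that either $J_n$ shrinks to $x$, or every $J_n$ contains a fixed interval $J$ of positive length with endpoint $x$. In the first case, (6) follows from the definition of the derivative. In the second, $P(J)=0$ forces $f(x)=0$, while $g(x)>0$ gives $Q(J_n)\ge Q(J)>0$. So (6) holds again. □

We turn to asymptotic normality. When $f\ne g$, we need some regularity of the likelihood ratio.

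**Assumption 4** There is an interval $K$ with $P(K)=1$ on which $f$ and $g$ are positive and $\ell=\log(f/g)$ has finite total variation $v$.

This makes $\ell$ bounded on $K$ and so implies Assumption 1. The CLTs of He and Song assume that the support of $f$ is an interval on which both densities are Lipschitz and bounded away from zero and infinity. That interval must be bounded and $\ell$ is Lipschitz on it, so Assumption 4 holds.

From (1) and (2),
$$D_{mn}=\frac1n\sum_{i=1}^n\log\frac{P(I_i)}{Q(I_i)}-\frac{T_n}{n},\qquad\text{where }\ T_n=\sum_{i=1}^n\big(\log P(I_i)-\mathbb E\log P(I_i)\big).\tag{7}$$
CLTs for statistics like $T_n$, with other boundary conventions, are known; see Cressie (1976), Hall (1986) and Mirakhmedov (2024). We prove the version we need directly. The ingredients are classical: the exponential representation of spacings (Pyke 1965), reduction to a quadratic statistic, and blocking as in Hoeffding and Robbins (1948).

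**Lemma 5** If $m\to\infty$ and $m=o(n^{1/2})$, then $(m/n)^{1/2}\,T_n\xrightarrow{D}\mathcal N(0,1/6)$.

*Proof.* Put $k=2m$. Let $E_0,\ldots,E_n$ be i.i.d. standard exponentials with average $\bar A$. The $n+1$ spacings into which $F(X_1),\ldots,F(X_n)$ cut $[0,1]$ are jointly distributed as the variables $E_j/((n+1)\bar A)$. Let $A_i$ be the average of the $k_i$ variables $E_j$ belonging to the gaps in $I_i$. Then $T_n$ is distributed as
$$\sum_{i=1}^n\log A_i-n\log\bar A\tag{8}$$
minus its mean. Since $A_i$ and $A_{i'}$ are independent for $|i-i'|\ge k$, any functions $\xi_i$ of $A_i$ and any index set $S$ satisfy
$$\operatorname{Var}\sum_{i\in S}\xi_i\le2k|S|\max_{i\in S}\operatorname{Var}\xi_i.\tag{9}$$

Write $\log x=(x-1)-\frac12(x-1)^2+R(x)$. Then $R(x)=\int_1^x(t-1)^2t^{-1}dt$, so $|R(x)|\le|x-1|^3(1+1/x)$. If $A$ is an average of $j\ge5$ standard exponentials, the moments of the gamma distribution give $\|A-1\|_p=O(j^{-1/2})$ for each fixed $p$, and $\|1/A\|_4=O(1)$. Hölder's inequality then gives $\|R(A)\|_2=O(j^{-3/2})$. Expand each logarithm in (8) and consider three groups of terms.

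- The linear terms add up to $\sum_jc_j(E_j-1)$. By the window count in Section 2, $c_j=1/(n+1)$ for $k\le j\le n-k$, and $|c_j|\le2$ otherwise. Their variance is $O(k)$.
- The sum $\sum_iR(A_i)$ has variance $O(n/k^2)$ by (9).
- The nonlinear terms of $n\log\bar A$ and the quadratic terms of the $k$ windows that are not full have total $L^2$ norm $O(1)$.

All three variances are $o(n/k)$. Thus, in this representation,
$$T_n=-\frac1{2k}\sum_{i=m+1}^{n-m}\eta_i+o_p\big(\sqrt{n/k}\big),\qquad\text{where }\ \eta_i=k(A_i-1)^2-1.\tag{10}$$

The $\eta_i$ are centered and stationary, with $\|\eta_i\|_4=O(1)$. For $0\le d<k$, the variables $\eta_i$ and $\eta_{i+d}$ share $q=k-d$ exponentials. If $Z$ is the centered sum of these, then
$$\operatorname{Cov}(\eta_i,\eta_{i+d})=\operatorname{Var}(Z^2)/k^2=(2q^2+6q)/k^2.$$
Take $L=\lceil k(n/k)^{1/4}\rceil$, so that $k=o(L)$ and $L=o(n)$. Summing the covariances shows that a sum of $L$ consecutive $\eta_i$ has variance asymptotic to $4kL/3$. Its fourth moment is $O(L^4)$ by Minkowski's inequality.

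From the indices in (10), select $\lfloor(n-k)/(L+k)\rfloor\sim n/L$ blocks of length $L$, with $k$ indices between successive blocks. The $o(n)$ unused indices contribute variance $o(nk)$ by (9). The block sums are i.i.d., and their Lyapunov ratio is
$$O\left(\frac{(n/L)L^4}{(nk)^2}\right)=O\big((k/n)^{1/4}\big)\to0.$$
Hence $(nk)^{-1/2}\sum\eta_i\xrightarrow{D}\mathcal N(0,4/3)$. By (10), $(m/n)^{1/2}T_n$ has a centered normal limit with variance $\frac18\cdot\frac43=\frac16$. □

The next result contains Theorem 8 of He and Song. Part (b) also widens their range $m=o(n^{1/3})$. A normal law with variance zero is read as a point mass.

**Theorem 6** Let $m=o(n^{1/2})$ and $m/\log n\to\infty$.

(a) Under Assumption 4, $n^{1/2}(D_{mn}-D(f\|g))\xrightarrow{D}\mathcal N(0,\operatorname{Var}[\ell(X_1)])$.

(b) If $f=g$ almost everywhere, then $(mn)^{1/2}D_{mn}\xrightarrow{D}\mathcal N(0,1/6)$.

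*Proof.* In Part (b), the first sum in (7) vanishes and Lemma 5 applies.

In Part (a), both $\log(P(I_i)/Q(I_i))$ and $\ell(X_{(i)})$ lie between the infimum and supremum of $\ell$ on the closure of $I_i$. They therefore differ by at most the variation of $\ell$ on that closure. Each gap lies in at most $2m$ windows, so
$$\left|\frac1n\sum_{i=1}^n\log\frac{P(I_i)}{Q(I_i)}-\frac1n\sum_{i=1}^n\ell(X_i)\right|\le\frac{2mv}{n}=o(n^{-1/2}).$$
Lemma 5 gives $T_n/n=o_p(n^{-1/2})$. The claim follows from (7) and the classical CLT for the bounded i.i.d. variables $\ell(X_i)$. □

The interval in Assumption 4 cannot be replaced by a finite union of intervals over this whole range of $m$. Take $f$ uniform on $[0,1]\cup[2,3]$ and $g$ uniform on $[0,3]$. Then $P(I_i)/Q(I_i)=3/2$, except on the $2m$ windows covering $(1,2)$, where it is of order $m/n$ by (4). The first term of (7) is thus $D(f\|g)-(2+o(1))(m/n)\log(n/m)$. For $m=\lceil\sqrt{n/\log n}\,\rceil$, it follows that $n^{1/2}(D_{mn}-D(f\|g))\to-\infty$ in probability. The extension in Corollary 9 of He and Song therefore needs a further restriction, and we do not claim it. Consistency is unaffected.

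## 4 THE ESTIMATOR WITH UNKNOWN G

The main theorem now follows from a second application of Lemma 2.

**Theorem 7** Under Assumption 1, if $m=o(n)$, $m/\log n\to\infty$ and $s/\log s=\omega(n/m)$, then $D^s_{mn}\to D(f\|g)$ almost surely.

*Proof.* Put $\delta_n=\sqrt{n\log s/(ms)}$. By hypothesis $\delta_n\to0$, and so $s\to\infty$. Lemma 2 for $Q$ holds for all intervals at once, so it applies to the windows. Dividing by $\sqrt{Q(I_i)}$ and using (4), we find that almost surely, for large $n$,
$$\max_i\left|\sqrt{Q_s(I_i)/Q(I_i)}-1\right|\le3\sqrt{2C}\,\delta_n.$$
Consequently,
$$D^s_{mn}-D_{mn}=-\frac1n\sum_{i=1}^n\log\frac{Q_s(I_i)}{Q(I_i)}=O(\delta_n)\quad\text{almost surely},\tag{11}$$
and Theorem 3 completes the proof. □

Theorem 7 contains both parts of Theorem 10 of He and Song. Indeed, either of their conditions on $s$ implies $n/(m\sqrt s)\to0$, and then
$$\delta_n^2=\frac{n}{m\sqrt s}\cdot\frac{\log s}{\sqrt s}\to0.$$
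The order $n/m$ in our condition cannot be lowered. There are $\lfloor(n-1)/(2m)\rfloor$ disjoint windows, and if $s$ is smaller than this number, one of them contains no $Y_j$ and $D^s_{mn}=\infty$.

The same estimate carries over the CLTs.

**Theorem 8** Let $m=o(n^{1/2})$ and $m/\log n\to\infty$.

(a) Under Assumption 4, if $s/\log s=\omega(n^2/m)$, then $n^{1/2}(D^s_{mn}-D(f\|g))\xrightarrow{D}\mathcal N(0,\operatorname{Var}[\ell(X_1)])$.

(b) If $f=g$ almost everywhere and $s/\log s=\omega(n^2)$, then $(mn)^{1/2}D^s_{mn}\xrightarrow{D}\mathcal N(0,1/6)$.

*Proof.* Assumption 1 holds in both cases. The conditions on $s$ say that $n^{1/2}\delta_n\to0$ and $(mn)^{1/2}\delta_n\to0$, respectively. Combine (11) with Theorem 6. □

Theorem 11 of He and Song asks for $s=\omega(n^3/m^2)$ in Part (a) and $s=\omega(n^3/m)$ in Part (b). In each case, $s/\log s$ eventually exceeds the rate in Theorem 8 by a factor of at least $n/(3m\log n)$, which tends to infinity. Their theorem therefore follows in full.
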